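# Information Theoretic Lower Bounds on the Log-Sobolev Deficit

Claude

*Autonomous unpublished manuscript*

## Abstract

Eldan, Lehec and Shenfeld asked whether a distribution that nearly attains equality in the Gaussian logarithmic Sobolev inequality must be close to a Gaussian mixture of small entropy, with constants that do not depend on the dimension. We answer this question affirmatively. The argument treats the search for the mixture as prior optimization in a latent variable model, which is equivalent to a rate-distortion problem, and then splits that problem in two repeatedly. Its central consequence is that the log-Sobolev deficit is at least the relative entropy to the nearest Gaussian mixture, with the optimal constant 1. We also obtain dimension-free stability around a single Gaussian in every Rényi divergence of order below one, and in relative entropy for subgaussian distributions. On finite product alphabets, the same method gives a dimension-free version of a decomposition theorem of Austin.

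## 1 Introduction

An analyst is handed a distribution $\mu$ on $\mathbb R^n$ and hopes to describe it by the latent variable model

$$
(p*\gamma)(x)=\int \ell(x|z)\,dp(z),\qquad \ell(x|z)=(2\pi)^{-n/2}e^{-|x-z|^2/2}. \tag{1}
$$

Here $\gamma$ is the standard Gaussian distribution, $\ell(\cdot|z)$ is the density of its translate $\gamma_z$, and the prior $p$ is hers to choose. All she knows about $\mu$ is its *log-Sobolev deficit*

$$
\delta(\mu)=\tfrac12J(\mu)-D_{\rm KL}(\mu\|\gamma),\qquad J(\mu)=\int\Big|\nabla\log\frac{d\mu}{d\gamma}\Big|^2d\mu .
$$

The deficit is nonnegative (Stam, 1959; Gross, 1975), and it vanishes only at the translates $\gamma_z$ (Carlen, 1991). What can she conclude when it is small?

She cannot conclude that $\mu$ is near a single translate in relative entropy or in the quadratic Wasserstein distance $W_2$. Every discrete prior satisfies $\delta(p*\gamma)\le H(p)$, where $H$ is Shannon entropy, however far apart its atoms are. Eldan, Lehec and Shenfeld (2020) made this observation and asked whether such mixtures are essentially the only examples.

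> **Question.** Is there a universal constant $C$ such that every $\mu$, in every dimension, admits a discrete prior $p$ with $H(p)\le C\delta(\mu)$ and $W_2^2(\mu,p*\gamma)\le C\delta(\mu)$?

They proved that some prior satisfies $W_2^2(\mu,p*\gamma)\le Cn^{1/3}\delta(\mu)^{2/3}$, with no bound on its entropy. They also proved a dimension-free statement in which the nearly Gaussian summand is only orthogonal to the other summand, and need not be independent of it. We know of no earlier answer to the Question, even with the entropy requirement dropped.

We will show that there is always a discrete prior with

$$
H(p)+\tfrac12W_2^2(\mu,p*\gamma)\le150\,\delta(\mu). \tag{2}
$$

On the way we prove the following strengthening of the log-Sobolev inequality:

$$
D_{\rm KL}(\mu\|\gamma)+\inf_pD_{\rm KL}(\mu\|p*\gamma)\le\tfrac12J(\mu). \tag{3}
$$

The coefficient of the added term cannot be increased, in any dimension.

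Most earlier work on the deficit compares $\mu$ with a single Gaussian under an extra hypothesis. Bobkov et al. (2014) assume a bound on the second moment and obtain estimates that depend on $n$. Fathi et al. (2016) obtain dimension-free estimates under a Poincaré inequality. Brigati et al. (2024) treat, among other cases, log-concave and compactly supported distributions. The counterexamples of Kim (2022) and Eldan et al. (2020) show that some hypothesis is needed for transport distances. For the weaker Hellinger distance, Dolbeault et al. (2025) proved an unconditional bound with a universal constant, as a high-dimensional limit of their stability theorem for the Sobolev inequality. That bound will follow from our first theorem, in a stronger form and with a small explicit constant.

Our starting point lies outside this literature. Lastras-Montaño (2019), building on Berger (1971) and Lindsay (1983), showed that optimizing the prior for a tempered likelihood $\ell^\alpha$ is the same problem as minimizing a rate-distortion Lagrangian. He used this to bound how much a generative model can still be improved.

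The equivalence suits the Question for three reasons. The parameter $\alpha$ puts a price on the information carried by the latent variable, which is what eventually controls $H(p)$. A test channel compares $\mu$ with the model one component at a time, so that Talagrand's transport inequality can be applied to each Gaussian separately. Finally, a test channel that uses side information can be converted, at a known cost, into one that does not.

We first prove (3) together with its tempered versions. We then make the prior discrete to obtain (2), derive the consequences for a single Gaussian, and treat finite alphabets. We close by testing the constants on two families of examples.

## 2 Technical preliminaries

Logarithms are natural. We write $I$ for mutual information and $h$ for differential entropy, and we identify a distribution with its Lebesgue density when convenient.

Throughout, $X\sim\mu$ and $J(\mu)<\infty$, meaning that $f=d\mu/d\gamma$ has $\sqrt f\in H^1(\gamma)$. Then $D_{\rm KL}(\mu\|\gamma)$, $E|X|^2$ and $h(X)$ are finite. We abbreviate $\delta=\delta(\mu)$.

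We rely on three published results.

* **The log-Sobolev inequality** (Gross, 1975), written for a translate: if $J(\nu)<\infty$, then for every $z$,
$$
D_{\rm KL}(\nu\|\gamma_z)\le\frac12\int\Big|\nabla\log\frac{d\nu}{d\gamma}-z\Big|^2d\nu. \tag{4}
$$
* **The transport inequality** (Talagrand, 1996): $W_2^2(\nu,\gamma_z)\le2D_{\rm KL}(\nu\|\gamma_z)$ for all $\nu$ and $z$.
* **The strong functional representation lemma** (Li and El Gamal, 2018): if $I(X;Z)<\infty$, there are a random variable $W$ independent of $X$ and a function $g$ such that $(X,g(X,W))$ has the law of $(X,Z)$ and, in bits, $H(g(X,W)|W)\le I(X;Z)+\log_2(I(X;Z)+1)+4$. In nats this implies
$$
H(g(X,W)|W)\le2I(X;Z)+4. \tag{5}
$$

A *test channel* for $X$ with side information $S$ is a latent variable $Z$, jointly distributed with $(X,S)$, for which $I(X;Z|S)$ and $E|\log\ell(X|Z)|$ are finite. When $h(X|S)$ is finite, we define its *misfit* by

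$$
G(X;Z|S)=E\,D_{\rm KL}\big(P_{X|Z,S}\,\|\,\ell(\cdot|Z)\big)=I(X;Z|S)-E\log\ell(X|Z)-h(X|S). \tag{6}
$$

We omit $S$ when it is constant. In that case, if $p$ is the law of $Z$, then

$$
D_{\rm KL}(\mu\|p*\gamma)\le G(X;Z),\qquad W_2^2(\mu,p*\gamma)\le E\,W_2^2(P_{X|Z},\gamma_Z)\le2G(X;Z). \tag{7}
$$

This follows from the joint convexity of $D_{\rm KL}$ and of $W_2^2$, together with the transport inequality.

For $0<\alpha\le1$ put $\lambda=1/\alpha-1$. The quantity we will study is

$$
\begin{aligned}
\Delta_\alpha(X|S)&=\inf_Z\big\{G(X;Z|S)+\lambda I(X;Z|S)\big\}\\
&=\frac1\alpha\inf_Z\big\{I(X;Z|S)-\alpha E\log\ell(X|Z)\big\}-h(X|S).
\end{aligned} \tag{8}
$$

The second infimum is the rate-distortion Lagrangian. In this notation, the equivalence and the lower bound of Lastras-Montaño (2019) read

$$
\alpha\big(\Delta_\alpha(X)+h(X)\big)=\inf_p\,-E\log\int\ell(X|z)^\alpha dp(z)\ \ge\ -E\log\tau(X)-\sup_z\log c(z). \tag{9}
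$$

Here $\tau>0$ is any function with $E|\log\tau(X)|<\infty$, and $c(z)=E[\ell(X|z)^\alpha/\tau(X)]$. These relations were stated for empirical distributions, so the Appendix records the argument for general $\mu$.

Finally, for $0<\beta<1$ the Rényi divergence is $D_\beta(\mu\|\gamma_z)=-\frac1{1-\beta}\log\int\mu^\beta\gamma_z^{1-\beta}$. Jensen's inequality gives, for every $\nu$,

$$
\beta D_{\rm KL}(\nu\|\mu)+(1-\beta)D_{\rm KL}(\nu\|\gamma_z)\ge(1-\beta)D_\beta(\mu\|\gamma_z)
$$

(see van Erven and Harremoës, 2014). Taking $\nu=P_{X|Z=z}$ and averaging over $z$, we see that every test channel satisfies

$$
E\,D_\beta(\mu\|\gamma_Z)\le G(X;Z)+\frac{\beta}{1-\beta}I(X;Z). \tag{10}
$$

## 3 The main mathematical results

Our first result bounds the best negative log likelihood available in the model (1), for every $\alpha$.

**Theorem 1 (the deficit bounds both rate and misfit).** *For every $0<\alpha\le1$,*

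$$
\inf_p\,-\frac1\alpha E\log\int\ell(X|z)^\alpha dp(z)\le h(X)+\Big(\frac2\alpha-1\Big)\delta. \tag{11}
$$

*Moreover, there is a test channel with*

$$
I(X;Z)\le2\delta,\qquad G(X;Z)\le\delta. \tag{12}
$$

*The law $p$ of this $Z$ satisfies $D_{\rm KL}(\mu\|p*\gamma)\le\delta$ and $W_2^2(\mu,p*\gamma)\le2\delta$.*

The case $\alpha=1$ of (11) is inequality (3). Since $W_2^2(\mu,\mu*\gamma)\le n$, the theorem also gives $\inf_pW_2^2(\mu,p*\gamma)\le\min\{n,2\delta\}$, which implies the earlier bound of order $n^{1/3}\delta^{2/3}$.

### 3.1 Proof of Theorem 1

By (9), inequality (11) says that $\Delta_\alpha(X)\le(1+2\lambda)\delta$. We begin with a lemma that splits a source into two halves, each of which has the other as side information. The two comparisons in its proof are Lagrangian forms of relations between joint, marginal and conditional rate-distortion functions due to Gray (1973).

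**Lemma 1.** *Suppose that the likelihood of a pair factors as $\ell(u,v|z_1,z_2)=\ell_1(u|z_1)\ell_2(v|z_2)$, and that the entropies involved are finite. Then*

$$
\Delta_\alpha(U,V|S)\le\Delta_\alpha(U|V,S)+\Delta_\alpha(V|U,S)+(1+2\lambda)\,I(U;V|S).
$$

*Proof.* Let $Z_1$ be a test channel for $U$ with side information $(V,S)$, and let $Z_2$ be one for $V$ with side information $(U,S)$. By the chain rule,

$$
I(U;Z_1|S)\le I(U;Z_1|V,S)+I(U;V|S),
$$

and likewise for $(V,Z_2)$.

Given $(U,V,S)$, draw $Z_1'$ from $P_{Z_1|U,S}$ and, independently, $Z_2'$ from $P_{Z_2|V,S}$. This leaves both expected log likelihoods unchanged. Comparison with the product prior $P_{Z_1|S}\otimes P_{Z_2|S}$ gives

$$
\begin{aligned}
I(U,V;Z_1',Z_2'|S)&\le E\,D_{\rm KL}\big(P_{Z_1|U,S}\otimes P_{Z_2|V,S}\,\|\,P_{Z_1|S}\otimes P_{Z_2|S}\big)\\
&=I(U;Z_1|S)+I(V;Z_2|S).
\end{aligned}
$$

So the Lagrangian of the pair exceeds the sum of the two conditional Lagrangians by at most $2I(U;V|S)$. Divide by $\alpha$ and subtract

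$$
h(U,V|S)=h(U|V,S)+h(V|U,S)+I(U;V|S).
$$

The resulting coefficient of $I(U;V|S)$ is $2/\alpha-1=1+2\lambda$. ∎

To create two halves out of $X$, we adjoin Gaussian noise and rotate. Rotations of this kind are a standard tool for Gaussian extremality (Carlen, 1991; Geng and Nair, 2014). Iterating ours amounts to observing, at the times $1-2^{-k}$, the Föllmer process used by Lehec (2013) and Eldan et al. (2020), although we will need no stochastic calculus.

Let $N_1,N_2,\dots$ be standard Gaussian vectors, independent of each other and of $X_0=X$. Define

$$
U_k=\frac{X_{k-1}+N_k}{\sqrt2},\qquad X_k=\frac{X_{k-1}-N_k}{\sqrt2},\qquad S_k=(U_1,\dots,U_k),
$$

with $S_0$ constant. Then $X_{k-1}=(U_k+X_k)/\sqrt2$, and therefore

$$
X=T_k+2^{-k/2}X_k,\qquad T_k=\sum_{j\le k}2^{-j/2}U_j. \tag{13}
$$

The map $(X,N_1,\dots,N_k)\mapsto(S_k,X_k)$ is orthogonal. So $(S_k,X_k)$ has finite second moment and finite relative entropy with respect to the standard Gaussian, and all entropies below are finite. Orthogonality also shows that

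$$
\frac{dP_{X_k|S_k}}{d\gamma}(x)\ \propto\ f(T_k+2^{-k/2}x). \tag{14}
$$

Replacing $N_k$ by $-N_k$ shows that $U_k$ and $X_k$ are exchangeable given $S_{k-1}$. We will follow the three sequences

$$
e_k=\Delta_\alpha(X_k|S_k),\qquad i_k=I(U_k;X_k|S_{k-1}),\qquad d_k=E\,D_{\rm KL}(P_{X_k|S_k}\|\gamma).
$$

**A recursion for $e_k$.** From a test channel $(Z_1,Z_2)$ for $(U_k,X_k)$ given $S_{k-1}$, form the test channel $Z=(Z_1+Z_2)/\sqrt2$ for $X_{k-1}$. By data processing, the conditional mutual information does not increase.

The misfit does not increase either. The map $(u,v)\mapsto(u+v)/\sqrt2$ sends $\gamma_{Z_1}\otimes\gamma_{Z_2}$ to $\gamma_Z$, so data processing applies conditionally on $(Z_1,Z_2,S_{k-1})$. Convexity of $D_{\rm KL}$ then lets us condition on $(Z,S_{k-1})$ alone.

Hence $e_{k-1}\le\Delta_\alpha(U_k,X_k|S_{k-1})$. Lemma 1 and exchangeability now give $e_{k-1}\le2e_k+(1+2\lambda)i_k$. Iterating,

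$$
e_0\le2^ke_k+(1+2\lambda)\sum_{j=1}^k2^{j-1}i_j. \tag{15}
$$

**The sum is at most the deficit.** The noise $N_k$ is independent of $(X_{k-1},S_{k-1})$, and $\gamma\otimes\gamma$ is rotation invariant. With the chain rule, this gives

$$
d_{k-1}=E\,D_{\rm KL}(P_{U_k,X_k|S_{k-1}}\|\gamma\otimes\gamma)=E\,D_{\rm KL}(P_{U_k|S_{k-1}}\|\gamma)+d_k.
$$

The first term on the right equals $E\,D_{\rm KL}(P_{U_k|X_k,S_{k-1}}\|\gamma)-i_k$, which is $d_k-i_k$ by exchangeability. Thus $i_k=2d_k-d_{k-1}$, and the sum in (15) telescopes to $2^kd_k-d_0$.

Let $\rho=\nabla\log f(X)$, so that $E|\rho|^2=J(\mu)$. By (13), the logarithmic gradient of the density (14), evaluated at $X_k$, is $2^{-k/2}\rho$. In particular $J(P_{X_k|S_k})$ is almost surely finite. Applying (4) with $z=0$ and averaging gives $d_k\le2^{-k}J(\mu)/2$. Therefore

$$
\sum_{j=1}^k2^{j-1}i_j=2^kd_k-d_0\le\tfrac12J(\mu)-D_{\rm KL}(\mu\|\gamma)=\delta. \tag{16}
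$$

**The remainder vanishes.** To bound $e_k$, use the test channel $Z=2^{-k/2}E[\rho|S_k]$. It is a function of the side information, so $I(X_k;Z|S_k)=0$. Applying (4) with $z=Z$ to its misfit, we obtain

$$
2^ke_k\le\tfrac12E\big|\rho-E[\rho|S_k]\big|^2. \tag{17}
$$

The moments $E|X_k|^2=(E|X_{k-1}|^2+n)/2$ are bounded, so (13) shows that $T_k\to X$ in $L^2$. Hence $X$, and with it $\rho$, is almost surely a function of $(U_1,U_2,\dots)$. By the $L^2$ martingale convergence theorem, the right side of (17) tends to zero.

Letting $k\to\infty$ in (15) gives $\Delta_\alpha(X)\le(1+2\lambda)\delta$, which is (11).

It remains to find one test channel that works for all $\alpha$ at once. This is a routine convexity and compactness argument, given in the Appendix.

**Lemma 2.** *If $b\ge0$ and $\Delta_\alpha(X)\le(1+2\lambda)b$ for all $0<\alpha\le1$, then some test channel has $I(X;Z)\le2b$ and $G(X;Z)\le b$.*

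With $b=\delta$ this yields (12). The last assertion of Theorem 1 follows from (7). ∎

### 3.2 Lower bound on the deficit: discrete priors

To answer the Question we must replace the mutual information in (12) by an entropy. The bound (5) does this at the price of an additive constant, which is too much when $\delta$ is small. In that regime we will collapse most of the latent space to a single atom, and pay the constant only on the rare event that remains.

**Theorem 2 (stability around mixtures of low entropy).** *There is a discrete test channel $Y$ with $H(Y)+G(X;Y)\le150\,\delta$. Its law $p$ satisfies*

$$
H(p)+\max\big\{D_{\rm KL}(\mu\|p*\gamma),\ \tfrac12W_2^2(\mu,p*\gamma)\big\}\le150\,\delta.
$$

*Proof.* The second statement follows from the first by (7). If $\delta=0$, then $\mu$ is a translate of $\gamma$ and a constant $Y$ will do, so assume $\delta>0$.

Take $Z$ as in (12). Replacing $Z$ by $E[X|Z]$ increases neither $I(X;Z)$ nor $E|X-Z|^2$, so by (6) it preserves (12). We may therefore assume that $E[X|Z]=Z$.

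We will choose a point $z_0$ and a function $B$ of $Z$ with values in $\{0,1\}$. The event $B=0$ is the part to be collapsed onto $z_0$. Write

$$
\varepsilon=P(B=1),\qquad M=\tfrac12E\big[|Z-z_0|^2;\,B=0\big].
$$

Our first goal is to arrange that

$$
2H(B)+M+8\varepsilon\le142\,\delta. \tag{18}
$$

If $\delta\ge1/17$, take $B\equiv1$ and any $z_0$. The left side of (18) is then $8\le136\,\delta$.

**Choosing $B$ when $\delta<1/17$.** With inner products and norms in $L^2(\mathbb R^n)$, put

$$
A(z)=\langle\sqrt\mu,\sqrt{\gamma_z}\rangle,\qquad r(z)=-2\log A(z)=D_{1/2}(\mu\|\gamma_z).
$$

By (10) and (12), $E\,r(Z)\le3\delta$. Also $\|\sqrt\mu-\sqrt{\gamma_z}\|^2=2(1-A(z))\le r(z)$.

The function $A$ is positive, continuous and vanishes at infinity. Let $z_0$ maximize it, so that $r(z_0)\le r(z)$ for all $z$ and $r(z_0)\le3\delta$. Define

$$
s(z)=\frac{|z-z_0|^2}8,\qquad L=\frac12\log\frac1{3\delta}>\frac56,\qquad t(z)=\min\{s(z),L\}.
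$$

Since $\langle\sqrt{\gamma_z},\sqrt{\gamma_{z_0}}\rangle=e^{-s(z)}$, the triangle and Cauchy–Schwarz inequalities give, respectively,

$$
2(1-e^{-s(z)})\le\big(\sqrt{r(z)}+\sqrt{r(z_0)}\big)^2\le4r(z),\qquad A(z)\le e^{-s(z)}+\sqrt{3\delta}\le2e^{-t(z)}.
$$

Where $t\le1$, the first bound gives $r\ge(1-e^{-t})/2\ge0.3\,t$. Where $t>1$, the second gives $r\ge2t-2\log2\ge0.3\,t$. Hence $E\,t(Z)\le10\,\delta$.

Let $B$ be the indicator of $s(Z)>L$. The last inequality then reads

$$
E[s(Z);B=0]+L\varepsilon\le10\,\delta,
$$

and in particular $\varepsilon\le12\,\delta$. Using $\varepsilon\log(3\delta/\varepsilon)\le3\delta-\varepsilon$, we also have

$$
H(B)\le\varepsilon\log\frac1\varepsilon+\varepsilon\le2L\varepsilon+3\delta.
$$

Since $M=4E[s(Z);B=0]$, the left side of (18) is at most $40\delta+6\delta+96\delta$. This proves (18).

**Quantizing the rest.** If $\varepsilon>0$, apply (5) to the conditional law of $(X,Z)$ given $B=1$. This supplies $g$ and $W$, and we take $W$ independent of $(X,Z)$. For each value $w$, set

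$$
Y_w=\begin{cases}z_0,&B=0,\\ g(X,w),&B=1.\end{cases}
$$

If $\varepsilon=0$, simply set $Y_w=z_0$.

Because $B$ is a function of $Z$, we have $\varepsilon I(X;Z|B=1)\le I(X;Z|B)\le I(X;Z)$. Consequently

$$
\int H(Y_w)\,dP_W(w)\le H(B)+2I(X;Z)+4\varepsilon.
$$

Given $B=1$, the pair $(X,g(X,W))$ has the same law as $(X,Z)$. On $B=0$, the cross term in $|(X-Z)+(Z-z_0)|^2$ has mean zero because $E[X|Z]=Z$. So

$$
\int\tfrac12E|X-Y_w|^2\,dP_W(w)=\tfrac12E|X-Z|^2+M.
$$

Apply (6) to $Y_w$ and to $Z$, and use $I(X;Y_w)\le H(Y_w)$. The last two displays give

$$
\int\big[H(Y_w)+G(X;Y_w)\big]dP_W(w)\le G(X;Z)+3I(X;Z)+2H(B)+M+8\varepsilon.
$$

By (12) and (18), the right side is at most $149\,\delta$. Some $w$ therefore provides the required $Y$. ∎

### 3.3 Approximation by a single Gaussian

What survives if the analyst insists on a prior with one atom? Combining (10) with (12) gives an answer that needs no further hypothesis.

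**Corollary 1 (Rényi stability).** *For every $0<\beta<1$,*

$$
\inf_zD_\beta(\mu\|\gamma_z)\le\frac{1+\beta}{1-\beta}\,\delta(\mu).
$$

For $\beta=1/2$ this says that $\sup_zA(z)^2\ge e^{-3\delta}$. Put $u=\sqrt f$. The functions $\sqrt{d\gamma_z/d\gamma}$ are exactly the positive exponentials of unit norm in $L^2(\gamma)$, so

$$
\inf_{a\in\mathbb R,\ \theta\in\mathbb R^n}\big\|u-ae^{\theta\cdot x}\big\|^2_{L^2(\gamma)}=1-\sup_zA(z)^2\le1-e^{-3\delta}\le3\delta. \tag{19}
$$

The outer inequality is the log-Sobolev stability theorem of Dolbeault et al. (2025) for nonnegative functions, here with constant 3. The exponential form remains informative when $\delta$ is large. The Appendix extends the linear form to functions that change sign, with constant 4.

At $\beta=1$ no unconditional bound is possible. However, the quantity $c(z)$ in (9) tells us when one atom is already an optimal prior. Suppose that, for some $m\in\mathbb R^n$ and $K\ge1$,

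$$
Ee^{\theta\cdot(X-m)}\le e^{K|\theta|^2/2}\qquad\text{for all }\theta\in\mathbb R^n. \tag{20}
$$

Take $\alpha=1/K$ and $\tau(x)=\ell(x|m)^\alpha$. Then, for every $z$,

$$
c(z)=E\exp\Big(\alpha(z-m)\cdot(X-m)-\frac\alpha2|z-m|^2\Big)\le1.
$$

So (9) gives $\Delta_\alpha(X)\ge-E\log\ell(X|m)-h(X)=D_{\rm KL}(\mu\|\gamma_m)$. Together with Theorem 1, this proves the following.

**Corollary 2 (entropic stability for subgaussian distributions).** *Under (20), $D_{\rm KL}(\mu\|\gamma_m)\le(2K-1)\,\delta(\mu)$.*

Hypothesis (20) concerns only the tails of one-dimensional projections. In particular, it allows distributions with disconnected support, which are excluded by log-concavity or a Poincaré inequality.

### 3.4 Mixtures of product distributions

Lemma 1 is not specific to the Gaussian likelihood. In this subsection only, let $X=(X_1,\dots,X_n)$ take values in a product of finite alphabets. A latent value $z$ is a list of $n$ probability vectors, and $\ell(x|z)=\prod_iz_i(x_i)$. Shannon entropy replaces $h$ in (6) and (8). The role of the deficit is played by the *dual total correlation*

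$$
{\rm DTC}(X)=H(X)-\sum_iH(X_i|X_{-i}),
$$

where $X_{-i}$ denotes all coordinates but the $i$th.

**Theorem 3 (dimension-free decomposition into near products).** *There is a test channel with $I(X;Z)\le2\,{\rm DTC}(X)$ and $G(X;Z)\le{\rm DTC}(X)$.*

*Proof.* For a nonempty set $F$ of coordinates, put

$$
e(F)=\Delta_\alpha(X_F|X_{F^c}),\qquad b(F)=H(X_F|X_{F^c})-\sum_{i\in F}H(X_i|X_{-i}).
$$

Both vanish when $F=\{i\}$; for $e$, take $Z=P_{X_i|X_{-i}}$.

If $F$ is the disjoint union of $F_1$ and $F_2$, and $\iota=I(X_{F_1};X_{F_2}|X_{F^c})$, then the chain rule and Lemma 1 give

$$
b(F)=b(F_1)+b(F_2)+\iota,\qquad e(F)\le e(F_1)+e(F_2)+(1+2\lambda)\iota.
$$

By induction, $e(F)\le(1+2\lambda)b(F)$. Take $F=\{1,\dots,n\}$ and apply Lemma 2. ∎

Austin (2020) obtained a decomposition with mutual information at most ${\rm DTC}(X)$. Its components are on average within $O(({\rm DTC}(X)/n)^{1/3})$ of product distributions, in the normalized Hamming transport distance.

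At the cost of a factor 2 in the information, Theorem 3 gives a relative entropy bound in which $n$ does not appear. Marton's (1986) inequality bounds the same transport distance to a product distribution by $\sqrt{D_{\rm KL}/(2n)}$. So our components are on average within $\sqrt{{\rm DTC}(X)/(2n)}$ of product distributions.

## 4 Validation on solvable examples

How much room is left in the Gaussian bounds? Two families can be worked out by hand.

**Narrow Gaussians.** Let $\mu=N(0,\sigma^2I)$ with $\sigma<1$. Then (20) holds with $m=0$ and $K=1$, so the atom at the origin is an optimal prior for $\alpha=1$. Hence

$$
\inf_pD_{\rm KL}(\mu\|p*\gamma)=\frac n2\big(\sigma^2-1-\log\sigma^2\big),\qquad\delta=\frac n2\big(\sigma^{-2}-1+\log\sigma^2\big).
$$

As $\sigma\uparrow1$, both quantities are asymptotic to $n(1-\sigma^2)^2/4$. The constant 1 is therefore optimal in (3), in the misfit bound of (12), and in Corollary 2 at $K=1$.

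**Two distant clusters.** Let $\mu=(\gamma_y+\gamma_{-y})/2$. Convexity of Fisher information gives $J(\mu)\le|y|^2$. The cluster label carries at most $\log2$ nats, so $D_{\rm KL}(\mu\|\gamma)\ge|y|^2/2-\log2$. Thus $\delta\le\log2$. Since (20) holds with $K=1+|y|^2$, the linear growth in $K$ in Corollary 2 is necessary.

Next, subadditivity of $x\mapsto x^\beta$ gives, for every $z$,

$$
\int\mu^\beta\gamma_z^{1-\beta}\le2^{-\beta}\big(1+e^{-\beta(1-\beta)|y|^2/2}\big).
$$

Letting $|y|\to\infty$, we see that the constant in Corollary 1 cannot be smaller than $\beta/(1-\beta)$. Its rate of blowup as $\beta\uparrow1$ is therefore correct.

The same estimate at $\beta=1/2$ shows that the constant 3 on the right of (19) cannot be lowered below $1/(2\log2)$. Using (10) with $\beta\uparrow1$, it also shows that the factor 2 in (12) cannot be lowered below 1.

## 5 Conclusions and future work

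A distribution with log-Sobolev deficit $\delta$ is within $O(\delta)$, in both relative entropy and squared Wasserstein distance, of a Gaussian mixture of entropy $O(\delta)$. The constants do not depend on the dimension. This answers the question of Eldan, Lehec and Shenfeld. When the entropy of the prior is not constrained, the optimal constant for relative entropy is 1.

We have not determined the best factor in the rate bound of (12), which lies between 1 and 2, or the best constant in (19). We made no effort to optimize the constant 150. The splitting lemma uses only that the likelihood factors, so it may apply to other inequalities whose deficit obeys a two-block chain rule. Modified log-Sobolev inequalities for Poisson processes, with thinning in place of rotation, are a natural next case.

## References

T. Austin. Multi-variate correlation and mixtures of product measures. *Kybernetika*, 56, 2020.

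T. Berger. *Rate Distortion Theory: A Mathematical Basis for Data Compression*. Prentice-Hall, 1971.

S. G. Bobkov, N. Gozlan, C. Roberto, and P.-M. Samson. Bounds on the deficit in the logarithmic Sobolev inequality. *J. Funct. Anal.*, 267, 2014.

G. Brigati, J. Dolbeault, and N. Simonov. Stability for the logarithmic Sobolev inequality. *J. Funct. Anal.*, 287, 2024.

E. A. Carlen. Superadditivity of Fisher's information and logarithmic Sobolev inequalities. *J. Funct. Anal.*, 101, 1991.

J. Dolbeault, M. J. Esteban, A. Figalli, R. L. Frank, and M. Loss. Sharp stability for Sobolev and log-Sobolev inequalities, with optimal dimensional dependence. *Cambridge J. Math.*, 13, 2025.

R. Eldan, J. Lehec, and Y. Shenfeld. Stability of the logarithmic Sobolev inequality via the Föllmer process. *Ann. Inst. H. Poincaré Probab. Statist.*, 56, 2020.

T. van Erven and P. Harremoës. Rényi divergence and Kullback–Leibler divergence. *IEEE Trans. Inf. Theory*, 60, 2014.

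M. Fathi, E. Indrei, and M. Ledoux. Quantitative logarithmic Sobolev inequalities and stability estimates. *Discrete Contin. Dyn. Syst.*, 36, 2016.

Y. Geng and C. Nair. The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages. *IEEE Trans. Inf. Theory*, 60, 2014.

R. M. Gray. A new class of lower bounds to information rates of stationary sources via conditional rate-distortion functions. *IEEE Trans. Inf. Theory*, 19, 1973.

L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 97, 1975.

D. Kim. Instability results for the logarithmic Sobolev inequality and its application to related inequalities. *Discrete Contin. Dyn. Syst.*, 42, 2022.

L. A. Lastras-Montaño. Information theoretic lower bounds on negative log likelihood. In *International Conference on Learning Representations*, 2019.

J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 49, 2013.

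C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 64, 2018.

B. G. Lindsay. The geometry of mixture likelihoods: A general theory. *Ann. Statist.*, 11, 1983.

K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory*, 32, 1986.

A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 2, 1959.

M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 6, 1996.

## 6 Appendix

### 6.1 Supporting proof for Equation (9)

For a prior $p$ and a channel $Q$ from $X$ to $Z$, consider

$$
E\,D_{\rm KL}(Q(\cdot|X)\|p)-\alpha E\log\ell(X|Z).
$$

The first term equals $I(X;Z)+D_{\rm KL}(P_Z\|p)$. Minimizing over $p$ first therefore yields the Lagrangian in (8).

Minimizing over $Q$ first, Jensen's inequality shows that the optimum is $Q(dz|x)\propto\ell(x|z)^\alpha p(dz)$, with value $-E\log\int\ell(X|z)^\alpha dp(z)$. Both orders give the same infimum, which proves the equality in (9).

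The inequality is another application of Jensen's inequality:

$$
E\log\frac{\int\ell(X|z)^\alpha dp(z)}{\tau(X)}\le\log\int c\,dp\le\sup_z\log c(z).
$$

### 6.2 Proof of Lemma 2

The argument covers both the Gaussian model and the model of Section 3.4. For $R\ge0$ let

$$
\phi(R)=\inf\{G(X;Z):I(X;Z)\le R\}.
$$

This function is nonnegative and nonincreasing. It is finite, because a suitable constant $Z$ has finite misfit. It is convex, because $I(X;Z)$ is convex in the channel and, by (6), so is $G(X;Z)$.

Suppose $b>0$. Then $\phi$ has a subgradient $-\lambda\le0$ at $2b$. Every test channel satisfies $G+\lambda I\ge\phi(2b)+2\lambda b$. The hypothesis at $\alpha=1/(1+\lambda)$ therefore gives $\phi(2b)\le b$. If $b=0$, use the hypothesis at $\alpha=1/2$ instead. In either case there are test channels $Z_j$ with

$$
\limsup_jI(X;Z_j)\le2b,\qquad\limsup_jG(X;Z_j)\le b.
$$

The laws of $(X,Z_j)$ are tight. In the Gaussian model this holds because (6) bounds $E|X-Z_j|^2$, and in the finite model the latent space is compact. Pass to a weakly convergent subsequence.

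Mutual information is lower semicontinuous under weak convergence. So is $-E\log\ell(X|Z)$, since $-\log\ell$ is lower semicontinuous and bounded below. The law of $X$ is fixed, so by (6) the limit satisfies both bounds. ∎

### 6.3 Functions that change sign

For real $u\in H^1(\gamma)$ of unit norm in $L^2(\gamma)$, write

$$
\delta(u)=2\int|\nabla u|^2d\gamma-\int u^2\log u^2\,d\gamma.
$$

As in Dolbeault et al. (2025), we separate the positive and negative parts. Suppose that $u$ changes sign. After replacing $u$ by $-u$ if necessary, $u=\sqrt{1-q}\,v_+-\sqrt q\,v_-$, where $q\le1/2$ and $v_\pm\ge0$ have unit norm and satisfy $v_+v_-=0$. Then

$$
\delta(u)=(1-q)\delta(v_+)+q\,\delta(v_-)-q\log q-(1-q)\log(1-q)\ge(1-q)\delta(v_+)+q.
$$

Apply (19) to $v_+$, followed by the triangle and Cauchy–Schwarz inequalities:

$$
\inf_{a,\theta}\big\|u-ae^{\theta\cdot x}\big\|^2_{L^2(\gamma)}\le\Big(\sqrt{3(1-q)\delta(v_+)}+\sqrt q\Big)^2\le4\,\delta(u).
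$$
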